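\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tU}{\widetilde{\mathcal{U}}}
\newcommand{\tV}{\widetilde{\mathcal{V}}}
\newcommand{\tI}{\widetilde{\mathcal{I}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Sharp Threshold for Identifying a Large Group of Equicorrelated Gaussian Users by Time Series Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dependency between users helps an adversary match anonymized traces to past behavior. Takbiri et al.\ showed that, among $n$ Gaussian users, a group of $s$ dependent users can be located once the learning and observed traces have length $n^{2/s+\alpha}$. We determine how far this can be improved when there are $N$ equicorrelated groups of equal size and the users' means are drawn from a known density that is continuous and positive on an interval of length $L$ and zero elsewhere. Provided the observed traces have length at least a constant times $\log n$, the required length has order $\min\{s,\log N\}^2N^{2/s}$ for every $s$, so it does not keep falling as groups grow. For $s\gg\log N$ there is a sharp threshold at
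\[
\frac{lm}{l+m}=\frac{16\pi}{\zeta(3/2)^2}\,\frac{(1-\rho)\sigma^2}{L^2}\,\log^2N,
\]
where $l$ and $m$ are the two lengths, $\sigma^2$ is the variance and $\rho$ is the fixed correlation. Below it, the success probability of every adversary tends to zero. This threshold depends neither on the group size nor on the shape of the density.
\end{abstract}

\section{Introduction}
\label{intro}

Devices in the Internet of Things report long series of measurements, which are often released under pseudonyms. An adversary who holds labeled records of earlier behavior can try to undo this anonymization by comparing statistics. The task is easier when users are dependent, since correlations show which anonymous traces belong together, and a whole group is more distinctive than any of its members.

Independent users with learning data were studied in~\cite{bayes}, and dependent users with perfectly known statistics in~\cite{dependent,wcnc}. Takbiri, Chen, Goeckel, Houmansadr and Pishro-Nik~\cite{source} combined the two settings. Their attack recovers the association graph, locates the target's group by comparing \emph{unordered} lists of empirical means, and then locates the target within the group. For a group of fixed size $s$ among $n$ users, learning and observed traces of length $n^{2/s+\alpha}$ suffice for any $\alpha>0$. The exponent comes from the middle step~\cite[Lemma~2]{source}, and no lower bound is given. Since $n^{2/s}$ decreases to $1$, one may expect a large enough group to be recognizable from almost no data.

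We show that this is false for equicorrelated groups, and we find the limit. Suppose that there are $N$ such groups of size $s$, with fixed correlation $\rho$, and that the density of the means is known, continuous and positive on its support $[0,L]$. A comparison of the two traces of a user resolves her mean to some accuracy $\varepsilon$. Once the members of a group are spaced much more closely than $\varepsilon$, further members add nothing to first order: the two unordered lists share
\begin{equation}
\label{gamma}
(\gamma+o(1))\,\frac{L}{\varepsilon}\ \text{ nats},\qquad \gamma=\frac{\zeta(3/2)}{4\sqrt\pi}\approx0.368,
\end{equation}
whenever $\varepsilon\to0$ and $s\varepsilon\to\infty$, at any rates. Equating this with $\log N$ gives a sharp threshold of order $\log^2N$ for $s\gg\log N$. We also obtain the sharp constant for $1\ll s\ll\log N$, the order of the threshold for every $s$, and a single criterion covering all growing $s$. The attacks need observed traces of length at least $C_0\log n$ in order to recover the graph; the lower bounds need no such condition. A corollary transfers the thresholds to the privacy of individual users, as defined in~\cite{source}.

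Matching $N$ pairs of records is the database alignment problem, in which it is standard to compare an information measure with $\log N$~\cite{cullina,shirani}. For Gaussian vectors with \emph{ordered} coordinates the thresholds are known~\cite{dai,kunisky}, and in high dimension not even a positive fraction of the matching can be recovered below the threshold~\cite{wee}. Here each pair of records is itself a broken sample~\cite{degroot}, that is, a sample of pairs whose pairing has been lost. Bai and Hsing~\cite{bai} computed the second moment of its likelihood ratio. Jiao, Wu and Xu~\cite{jiao} determined when a single broken sample can be told from an independent one, using linear statistics of singular functions and their Gaussian limits. We use both tools. They do not give (\ref{gamma}) directly, because we need the exact exponent of the error probability while the number of relevant singular functions diverges, and because the second moment overestimates this exponent by a factor of two. We overcome this by cutting the line into blocks in a way that does not reveal how many learning means belong to each block. When $s\varepsilon$ is of constant order, the posterior of the pairing is studied in~\cite{fan}. The splitting of mutual information into a paired term and a correspondence entropy, which we use when $s\varepsilon$ is bounded, appears for Poisson processes in~\cite{corr}.

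Section~\ref{frame} describes the model. Section~\ref{analysis} proves the lemmas and then derives the thresholds, and Section~\ref{conclusion} concludes.

\section{Framework}
\label{frame}

There are $n=Ns$ users, divided into $N$ groups of size $s\ge2$. User $u$ has a learning trace $W_u(1),\dots,W_u(l)$ and an actual trace $X_u(1),\dots,X_u(m)$. If $u$ is in Group $g$, then
\[
X_u(k)=\mu_u+\sigma\sqrt\rho\,Z^{(g)}(k)+\sigma_0Z_u(k),\qquad\sigma_0^2=(1-\rho)\sigma^2,
\]
where all the $Z$'s are independent standard normal variables. The learning traces are generated in the same way, with the same means and fresh noise. The means are drawn independently from a density $f$ that is continuous and positive on $[0,L]$ and zero elsewhere. (Two-sided bounds on the density are also assumed in~\cite{wcnc}.) The observed traces are $\mathbf Y_{\Pi(u)}=\mathbf X_u$, where $\Pi$ is a uniformly random permutation.

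We fix $f$, $\sigma$ and $\rho\in(0,1)$ and let $N\to\infty$. The numbers $s$, $l$ and $m$ may depend on $N$. The \emph{effective length} is
\[
t=\frac{lm}{l+m},
\]
which lies between $\frac12\min\{l,m\}$ and $\min\{l,m\}$. We allow $l=\infty$, meaning that the adversary knows the means exactly; then $t=m$.

\noindent\textbf{Association Graph:} Two users are adjacent when their covariance is positive. The graph therefore consists of $N$ disjoint cliques. User 1 belongs to Group 1.

\noindent\textbf{Adversary Model:} The adversary sees the labeled learning traces and the observed traces. She knows the association graph, $f$, $\sigma$ and $\rho$, but not $\Pi$. Her computation is not restricted.

\begin{define}
Group 1 is \emph{identifiable} if some algorithm outputs the set $\Pi(\text{Group }1)$ with probability tending to $1$. It is \emph{hidden} if every algorithm that outputs a single index hits this set with probability tending to $0$.
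\end{define}

\begin{define}
As in~\cite{source}, user $u$ has \emph{no privacy} if some algorithm outputs $X_u(k)$ exactly with probability tending to $1$. We call her \emph{hidden} if this probability tends to $0$ for every algorithm.
\end{define}

The observed data points are almost surely distinct, so every member of a hidden group is hidden.

Logarithms are natural, $h$ is differential entropy, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. The positive constants $c$ and $C$ depend only on $f$, $\sigma$ and $\rho$, and may change from line to line.

\section{Impact of Group Size on Privacy Using Anonymization}
\label{analysis}

The analysis has three steps. Lemmas~\ref{reduce}--\ref{shift} reduce the problem to the concentration of one log-likelihood ratio. Lemma~\ref{sparse} evaluates this ratio when the means in a group are not crowded. Lemmas~\ref{spectrum}--\ref{lower}, which are the main part of the argument, evaluate it when they are.

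Put
\[
\varepsilon=\sigma_0/\sqrt t,\qquad M=L/\varepsilon,\qquad q(z)=Lf(Lz),
\]
and, from now on, $\alpha=t/l$ and $\beta=t/m$, so that $\alpha+\beta=1$. In units of $\varepsilon$, the learning and observed averages of the $i$th member of a group are $U_i+\theta$ and $V_i+\theta'$, where
\[
U_i=\xi_i+\sqrt\alpha\,Z_i,\qquad V_i=\xi_i+\sqrt\beta\,Z_i'.
\]
Here $\xi_i/M$ has density $q$ on $[0,1]$, and $Z_i,Z_i'$ are standard normal. The common shifts $\theta,\theta'$ are centered normal with variances $\alpha c_\rho,\beta c_\rho$, where $c_\rho=\rho/(1-\rho)$. All these variables are independent.

Let $\cU=\{U_1,\dots,U_s\}$ and $\cV=\{V_1,\dots,V_s\}$ be the unordered sets, and let $\tU=\cU+\theta$ and $\tV=\cV+\theta'$. For a pair of random objects, write $\PP$ for the joint law, $\QQ$ for the product of the marginals, and $\Lambda=d\PP/d\QQ$. The \emph{information density} of the pair is $\log\Lambda$, and its mean under $\PP$ is the mutual information. We denote the information densities of $(\cU,\cV)$ and $(\tU,\tV)$ by $\cI$ and $\tI$.

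Let $P^*$ be the best probability of locating Group 1 when the adversary is also told how the observed traces divide into groups. It is nondecreasing in $l$ and $m$.

\begin{lem}
\label{reduce}
$P^*$ equals the best probability of finding the partner of $\tU_1$, given $N$ independent copies $(\tU_g,\tV_g)$ of $(\tU,\tV)$ whose second components have been uniformly shuffled. If $P^*\to0$, Group 1 is hidden. There is a constant $C_0$ such that, if $P^*\to1$ and $m\ge C_0\log n$, Group 1 is identifiable.
\end{lem}

\begin{proof}
Subtract from each trace its own average. The residuals are independent of all the averages, and their law is invariant under automorphisms of the graph. Given the division into groups, $\Pi$ is uniform on a coset of the automorphism group. Hence the residuals seen by the adversary are independent of $\Pi$ and the averages, and can be discarded. Given the unordered sets of averages and the matching of the groups, the order within each observed group is uniform. By exchangeability, the order within each learning group is independently uniform. These orders can be discarded too, which proves the first two claims.

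By Bernstein's inequality, all sample covariances of observed traces are within $\rho\sigma^2/3$ of their means with probability at least $1-2n^2e^{-cm}$. On this event, thresholding reveals the groups, as in the first step of~\cite{source}.
\end{proof}

The next lemma holds for any law of the pairs. Its first part is standard. Its second part allows the adversary to use the learning data of all the other groups.

\begin{lem}
\label{match}
Let $(A_g,B_g)$, $g\le N$, be i.i.d.\ pairs with information density $\mathcal J$ and mutual information $I$. Let $P$ be the best probability of finding the partner of $A_1$ from $A_1,\dots,A_N$ and the uniformly shuffled $B_g$'s. Then, for every $x>0$,
\[
P\ge1-\PP(\mathcal J\le\log N+x)-e^{-x},
\qquad\text{and, if }I<\log N,\qquad
P\le\frac{3+\E|\mathcal J-I|}{\log N-I}.
\]
\end{lem}

\begin{proof}
For $g\ge2$ we have $\E[\Lambda(A_1,B_g)\mid A_1,B_1]=1$. So the probability that $\Lambda(A_1,B_g)>Ne^x$ for some $g\ge2$ is at most $e^{-x}$. Choosing the candidate with the largest likelihood ratio gives the first bound.

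Let $\Pi'$ be the shuffle, $D$ the data and $\Delta=\log N-I$. The shuffled list shares $NI$ nats with $(\Pi',A_1,\dots,A_N)$, and $\Pi'$ is independent of the $A_g$'s. Thus $I(\Pi';D)\le NI$. By symmetry and subadditivity,
\[
H(\Pi'(1)\mid D)\ge N^{-1}(\log N!-NI)\ge\Delta-1.
\]
We bound this entropy from above by a cross-entropy. Put mass $\frac12$ on the optimal guess, and spread mass $\frac12$ over the candidates in proportion to $\Lambda(A_1,\cdot)$. With $\mathcal J=\log\Lambda(A_1,B_1)$ and $\Sigma=\sum_{g\ge2}\Lambda(A_1,B_g)$, this gives
\begin{align*}
H(\Pi'(1)\mid D)&\le\log2+\E\big[\mathbf 1\{\text{wrong guess}\}\log(1+e^{-\mathcal J}\Sigma)\big]\\
&\le\log2+(1-P)\Delta+\E\log(1+e^{I-\mathcal J}\Sigma/N)\\
&\le2\log2+(1-P)\Delta+\E|\mathcal J-I|.
\end{align*}
The last step uses Jensen's inequality given $(A_1,B_1)$. Comparing the two bounds completes the proof.
\end{proof}

The common shifts are as large as the individual noise, but they cost little information.

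\begin{lem}
\label{shift}
For $M\ge2$,
\[
\E|\cI-\tI|\le C+\min\Big\{\log s,\ 2\log M+\tfrac12\log\tfrac1{\alpha\beta}\Big\}.
\]
\end{lem}

\begin{proof}
Since $I(\cU;\cV)=I(\tU,\theta;\tV,\theta')$, the chain rule gives
\[
\E(\cI-\tI)=I(\theta;\tV,\theta'\mid\tU)+I(\theta';\tU\mid\tV).
\]
The first term vanishes if $\alpha=0$. Otherwise it equals $I(\theta;\tU,\tV,\theta')-I(\theta;\tU)$. Revealing all the pairs $(\xi_i,U_i+\theta)$ shows that $I(\theta;\tU,\tV,\theta')\le\frac12\log(1+c_\rho s)$. Linear estimation of the normal variable $\theta$ from the mean of $\tU$ shows that $I(\theta;\tU)\ge\frac12\log(1+\alpha c_\rho s/\Var U_1)$. As $\alpha\le\Var U_1\le M^2$, the first term is at most
\[
\tfrac12\min\{\log(1+c_\rho s),\ \log(M^2/\alpha)\}.
\]
The second term is bounded in the same way, with $\beta$ in place of $\alpha$. Finally, $\E(\tI-\cI)_+\le\E e^{\tI-\cI}\le\E_\QQ e^{\tI}=1$.
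\end{proof}

It remains to evaluate $\cI$ as $M\to\infty$. In the following lemmas, $\alpha\in[0,1)$ may vary arbitrarily with $M$. The density of $(U_i,V_i)$ is
\[
p(x,y)=\frac{\varphi(x-y)}{M}\,\E\,q\Big(\frac{\beta x+\alpha y+\sqrt{\alpha\beta}\,Z}{M}\Big),\qquad Z\sim\mathcal N(0,1).
\]
It follows that, for $M\ge2$,
\begin{gather}
Mp(x,y)\le C\varphi(x-y)\ \text{ on }\RR^2,\qquad Mp(x,y)\ge c\,\varphi(x-y)\ \text{ on }[0,M]^2,\label{bounds}\\
Mp(a+x,a+y)\to q(z)\varphi(x-y)\ \text{ locally uniformly, if }M\to\infty\text{ and }a/M\to z\in(0,1).\label{local}
\end{gather}
Hence the marginal densities $p_U,p_V$ are at most $C/M$ everywhere and at least $c/M$ on $[0,M]$. In the setting of (\ref{local}), $Mp_U(a+x)$ and $Mp_V(a+x)$ tend to $q(z)$. By compactness, a limit proved along all sequences as in (\ref{local}) holds uniformly over $a\in[\delta M,(1-\delta)M]$, for each $\delta>0$.

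To state the next lemma, let $(y_i)$ be a Poisson process of rate $\lambda$ on $[0,R]$, and obtain $x_i$ from $y_i$ by adding independent standard normal noise. Define
\[
\eta_R(\lambda)=\frac1R\,\E\log\sum_{\varpi}\prod_i\frac{\varphi(x_{\varpi(i)}-y_i)}{\varphi(x_i-y_i)},
\]
where $\varpi$ runs over all permutations of the points. Keeping only those that preserve the two halves of the interval shows that $\eta_{2R}\ge\eta_R\ge0$. Set
\begin{equation}
\label{psi}
\eta=\lim_{k\to\infty}\eta_{2^k},\qquad
\psi(\lambda)=\lambda\log\frac{\sqrt{e/2\pi}}{\lambda}+\eta(\lambda),\qquad
\overline\psi(\lambda)=\int_0^1\psi(\lambda q(z))\,dz,
\end{equation}
and
\[
\Gamma=s\Big(\log\frac Ms+h(q)+\frac12\log\frac e{2\pi}\Big).
\]

\begin{lem}
\label{sparse}
The function $\eta$ is locally bounded, and $\eta(\lambda)=o(\lambda)$ as $\lambda\to0$. Let $M\to\infty$ and $s\ge1$.
\begin{enumerate}
\item If $s/M\to0$, then $\E|\cI-\Gamma|=o(s)+O(\sqrt s)$.
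\item If $s/M\to\lambda\in(0,\infty)$, then $\cI/M\to\overline\psi(\lambda)$ in $L^1$.
\end{enumerate}
\end{lem}

\begin{proof}
The likelihood ratio of the unordered sets is an average over pairings, so
\begin{equation}
\label{split}
\cI=\sum_{i=1}^s\log\frac{p(U_i,V_i)}{p_U(U_i)p_V(V_i)}-\log s!+\kappa,\qquad
\kappa=\log\sum_\varpi\prod_i\frac{p(U_{\varpi(i)},V_i)}{p(U_i,V_i)}.
\end{equation}
Here $e^{-\kappa}$ is the posterior probability of the true pairing.

Consider the three quantities $Mp(U_i,V_i)/\varphi(U_i-V_i)$, $Mp_U(U_i)$ and $Mp_V(V_i)$. Each is a Gaussian smoothing of $q(\cdot/M)$, with some standard deviation $v\le1$, evaluated at $\xi_i+vZ$ for a standard normal $Z$. Each therefore lies between $c\varphi(|Z|+1)$ and $C$, and differs from $q(\xi_i/M)$ by $o(1)$ in probability. So, up to $o(1)$ in $L^1$, the $i$th summand in (\ref{split}) is
\[
\log M+\log\varphi(U_i-V_i)-\log q(\xi_i/M).
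\]
These variables are i.i.d.\ with bounded variance. With Stirling's formula we get
\begin{equation}
\label{paired}
\E|\cI-\Gamma-\kappa|=o(s)+O(\sqrt s).
\end{equation}

Fix a power of two $R\ge2$ and give pair $i$ the label $\lfloor V_i/R\rfloor$. Let $n_b$ be the number of pairs with label $b$, and let $\kappa_b$ be the analogue of $\kappa$ for these pairs alone. Then $\exp(\sum_b\kappa_b-\kappa)$ is the posterior probability, given $\cU$ and $\cV$, of the true labels of the points of $\cU$. These labels are determined by $\cU$ and the offsets $\lfloor V_i/R\rfloor-\lfloor U_i/R\rfloor$. For $M\ge R$, an offset has mean absolute value at most $C/R$, and hence entropy at most $C(\log R)/R$. Therefore
\begin{equation}
\label{labels}
\kappa\ge\sum_b\kappa_b,\qquad\E\Big(\kappa-\sum_b\kappa_b\Big)\le Cs\,\frac{\log R}R.
\end{equation}
Also $\kappa_b\ge0$ and $\E[e^{\kappa_b}\mid n_b]\le n_b!$, so
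\begin{equation}
\label{blockmean}
\E\kappa_b\le\E\,n_b(n_b-1)\le(CRs/M)\,\E n_b.
\end{equation}
If $s/M\to0$, then (\ref{labels}) and (\ref{blockmean}) with $R$ arbitrarily large give $\E\kappa=o(s)$. This proves part 1.

Now let $s/M\to\lambda$. If $bR/M\to z\in(0,1)$, then by (\ref{bounds}) and (\ref{local}) the translated pairs with label $b$ converge in total variation to a Poisson process of intensity $\lambda q(z)\varphi(x-y)$ on $\RR\times[0,R]$. Two distinct blocks are asymptotically independent. The bound on $\E[e^{\kappa_b}\mid n_b]$ shows that every moment of $\kappa_b$ is bounded. Hence $\E\kappa_b\to R\,\eta_R(\lambda q(z))$, and covariances between distinct blocks tend to zero. By (\ref{blockmean}), the blocks not contained in $[\delta M,(1-\delta)M]$ contribute at most $C\lambda^2R\,\delta M+o(M)$ in mean. It follows that
\[
\frac1M\sum_b\kappa_b\to\int_0^1\eta_R(\lambda q(z))\,dz\quad\text{in }L^1.
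\]
Taking $q\equiv1$ and comparing two block lengths through (\ref{labels}) gives $\eta(\lambda)\le\eta_R(\lambda)+C\lambda(\log R)/R$. Since $\eta_R(\lambda)\le\lambda^2R$, the claims about $\eta$ follow. For general $q$, letting $R\to\infty$ in (\ref{labels}) gives $\kappa/M\to\int_0^1\eta(\lambda q(z))\,dz$ in $L^1$. Together with (\ref{paired}), this proves part 2.
\end{proof}

When $s/M\to\infty$, the terms of (\ref{split}) cancel to high order and a different argument is needed. We use the following known fact. Consider a pair $(A,B)$ whose likelihood ratio is square integrable under $\QQ$. Let $\nu_1\ge\nu_2\ge\cdots$ be the squared singular values of the map $g\mapsto\E[g(B)\mid A]$ on mean-zero functions, so that $1+\sum_j\nu_j$ is the second moment of this likelihood ratio. Draw $r$ independent copies of the pair and forget the pairing. By~\cite{bai} and~\cite[Theorem~1 and Remark~1]{jiao}, the likelihood ratio $\Lambda$ of this broken sample has second moment equal to the coefficient of $z^r$ in $(1-z)^{-1}\prod_j(1-z\nu_j)^{-1}$. Consequently, for every $r$,
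\begin{equation}
\label{bh}
\E_\PP\log\Lambda\le\log\E_\QQ\Lambda^2\le-\sum_{j\ge1}\log(1-\nu_j).
\end{equation}

Fix an integer $R\ge2$. Cut $[0,M]$ into consecutive intervals $J_1,J_2,\dots$ of length $R$, except that the last has length in $[R,2R)$. For such a block $J$, with left endpoint $a$, define its \emph{block pair} $(U,V^*)$ as follows. Draw $(U,V)$ from $p$ conditioned on $V\in[a,M]$. Put $V^*=V$ if $V\in J$, and let $V^*$ be a special symbol $*$ otherwise. Also let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of the operator $S_R:L^2[0,R]\to L^2(\RR)$ with kernel $\varphi(x-y)/\sqrt{\Phi(x)}$, and put
\[
G_R=-\frac12\sum_j\log(1-\tau_j^2).
\]

\begin{lem}
\label{spectrum}
The numbers $\nu_j$ of the block pairs have the following properties.
\begin{enumerate}
\item For every block, $-\sum_j\log(1-\nu_j)\le CR$.
\item If $M\to\infty$ and $a/M\to z\in(0,1)$, then $-\sum_j\log(1-\nu_j)\to2G_R$.
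\item $\limsup_{R\to\infty}G_R/R\le\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $w=\PP(V_1\in[a,M])$ and $p_a(x)=\int_a^Mp(x,y)\,dy$, and define
\[
S(x,y)=\frac{p(x,y)}{\sqrt{p_a(x)p_V(y)}},\qquad x\in\RR,\ y\in J.
\]
Here and below, a quotient is taken to be zero where $p_a$ vanishes. By (\ref{bounds}),
\begin{equation}
\label{dom}
\int_JS(x,y)^2\,dy\le\sup_{y\in J}\frac{p(x,y)}{p_V(y)}\le C\varphi(\operatorname{dist}(x,J)).
\end{equation}
The joint density of the block pair, divided by the square roots of its marginals, is a kernel $T$ with singular values $1,\sqrt{\nu_1},\sqrt{\nu_2},\dots$. It consists of $S$ and at most one further column, for $*$, of norm at most $1$. Thus
\begin{equation}
\label{trace}
\sum_j\nu_j\le\|S\|_{\rm HS}^2\le CR.
\end{equation}

\emph{Part 1.} Regard a function $g$ of $V^*$ as a function on $[a,M]$ that is constant off $J$. Using $p_a\le C/M$, and keeping only those $x\in[0,M]$ with $|x-y|\le1$, we get from (\ref{bounds})
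\begin{align}
w\,\E\Var(g\mid U)&=\frac12\iiint\frac{p(x,y)p(x,y')}{p_a(x)}\,(g(y)-g(y'))^2\,dx\,dy\,dy'\nonumber\\
&\ge\frac cM\iint_{|y-y'|\le2}(g(y)-g(y'))^2\,dy\,dy',\label{dirichlet}
\end{align}
where $y,y'\in[a,M]$. Let $J'=J$ for the last block and $J'=[a,a+2R]$ otherwise, and let $\bar g$ be the average of $g$ over $J'$. Then
\begin{equation}
\label{variance}
w\Var g\le\frac CM\int_{J'}(g-\bar g)^2.
\end{equation}
For the last block this is immediate. For the others, use $\Var g\le\E(g-g(*))^2$ and $\int_J(g-g(*))^2\le2\int_{J'}(g-\bar g)^2$.

On an interval $K$ of length $|K|\ge1$, over which $g$ has average $g_K$,
\begin{equation}
\label{poincare}
\int_K(g-g_K)^2\le C|K|^2\iint_{K^2,\ |y-y'|\le2}(g(y)-g(y'))^2\,dy\,dy'.
\end{equation}
To see this, cut $K$ into $\lceil|K|\rceil$ equal cells. The double integral controls the variation inside each cell and the squared differences between averages of adjacent cells. Cauchy--Schwarz along the chain of cells then gives (\ref{poincare}).

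For $1\le j\le R$, cut $J'$ into $j$ equal intervals and require $g$ to have the same average on all of them. This imposes $j-1$ linear conditions. Under them, (\ref{dirichlet})--(\ref{poincare}) give $\Var g\le C(R/j)^2\,\E\Var(g\mid U)$. By the min-max principle, $\nu_j\le1-cj^2/R^2$. Combining this with (\ref{trace}), we obtain for all $k\ge1$
\begin{equation}
\label{powers}
\sum_j\nu_j^k\le\sum_{j\le R}e^{-ckj^2/R^2}+CR(1-c)^{k-1}\le\frac{CR}{\sqrt k}.
\end{equation}
Dividing by $k$ and summing proves part 1.

\emph{Part 2.} By (\ref{bounds}) and (\ref{local}), $Mp_a(a+x)\to q(z)\Phi(x)$. Hence $S(a+x,a+y)\to S_R(x,y)$ for each $x$, uniformly in $y\in[0,R]$. By (\ref{dom}), the convergence also holds in Hilbert--Schmidt norm.

Let $T_0$ be $T$ with its top singular component removed. This component is the product of the square roots of the two marginals. Let $w'=\PP(V^*\ne*)$, which tends to $0$. On the columns indexed by $J$, the kernel $T_0$ differs from $S$ by $\sqrt{w'}$ in Hilbert--Schmidt norm. Its column for $*$ has norm at most $\sqrt{w'/(1-w')}$, because $\|T_0\|\le1$ and $T_0$ annihilates the square root of the law of $V^*$. Therefore $(\sqrt{\nu_j})\to(\tau_j)$ in $\ell^2$. Since $\nu_1\le1-c/R^2$, part 2 follows. Moreover, the $\tau_j^2$ satisfy (\ref{powers}).

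\emph{Part 3.} We expand in traces, as in Kac's treatment of truncated convolutions~\cite{kac}. Write $S_R^*S_R=K_0+K_1$, where $K_0$ has kernel $(\varphi*\varphi)(y-y')$ on $[0,R]^2$. The operator $K_1$ is positive semidefinite, and
\[
\tr K_1=\int\frac{1-\Phi(x)}{\Phi(x)}\int_0^R\varphi(x-y)^2\,dy\,dx\le\int(1-\Phi(x))\sup_{y\ge0}\varphi(x-y)\,dx\le C.
\]
Both $S_R^*S_R$ and $K_0$ have norm at most $1$, and $\tr K_0^k\le R\,\varphi^{*2k}(0)$. Hence
\[
\sum_j\tau_j^{2k}\le\tr K_0^k+k\tr K_1\le\frac R{\sqrt{4\pi k}}+Ck.
\]
With (\ref{powers}) as a dominating bound, we conclude that
\[
\limsup_{R\to\infty}\frac{G_R}R=\limsup_{R\to\infty}\sum_{k\ge1}\frac{1}{2kR}\sum_j\tau_j^{2k}\le\sum_{k\ge1}\frac1{2k\sqrt{4\pi k}}=\gamma.\qedhere
\]
\end{proof}

Inequality (\ref{bh}) charges each block $2G_R$. The next lemma shows that the true cost is $G_R$.

\begin{lem}
\label{upper}
If $M\to\infty$ and $s/M\to\infty$, then $\E\cI\le(\gamma+o(1))M$.
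\end{lem}

\begin{proof}
Let $J_0=\RR\setminus[0,M]$ and $\cV_b=\cV\cap J_b$. By the chain rule,
\begin{equation}
\label{chain}
\E\cI=\sum_{b\ge0}I(\cU;\cV_b\mid\cV_0,\dots,\cV_{b-1}).
\end{equation}

\emph{The term $b=0$.} By data processing, we may replace $\cU$ by $\{\xi_1,\dots,\xi_s\}$. This gives a broken sample from $(\xi,V^*)$, where now $V^*=*$ if $V\in[0,M]$ and $V^*=V$ otherwise. We have $\PP(V^*=*\mid\xi)\ge1/3$. So $\E[g\mid\xi]^2\le\frac23\E[g^2\mid\xi]$ whenever $g(*)=0$, and therefore $\nu_1\le2/3$. Also
\[
\sum_j\nu_j\le\int_{J_0}\sup_{\xi\in[0,M]}\beta^{-1/2}\varphi\big((y-\xi)/\sqrt\beta\big)\,dy=1.
\]
By (\ref{bh}), this term is at most $3$.

\emph{The terms $b\ge1$.} Condition on $\cV_0,\dots,\cV_{b-1}$, and let $r$ be the number of remaining pairs. These pairs are i.i.d.\ from $p$ conditioned on $V\in[a,M]$, and they are independent of the partners of the points already exposed. Revealing those partners shows that the $b$th term is at most $\E I_b(r)$. Here $r$ is binomial with parameters $s$ and $w$, and $I_b(r)$ is the mutual information of a broken sample of size $r$ from the block pair. By (\ref{bh}) and Lemma~\ref{spectrum}, $I_b(r)\le CR$ for all $b$ and $r$. We claim that
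\begin{equation}
\label{claim}
I_b(r)\to G_R\quad\text{if }a/M\to z\in(0,1)\text{ and }r/M\to\infty.
\end{equation}

Let $e_j$ and $e_j'$ be the left and right singular functions of $S_R$. For $j\le d$, consider
\[
\frac{e_j(U-a)}{\sqrt{p_a(U)/w}}\qquad\text{and}\qquad\frac{e_j'(V-a)\,\mathbf 1\{V\in J_b\}}{\sqrt{p_V(V)/w}}.
\]
Center these $2d$ variables, sum them over the sample and divide by $\sqrt r$. The resulting vector $\mathbf T$ is a function of the broken sample.

The means of the displayed variables tend to zero, because the square roots of the conditional densities have unit $L^2$ norm and tend to zero uniformly. Within each of the two families, the second moments tend to those of an orthonormal system. The cross moments tend to $\tau_j\mathbf 1\{j=j'\}$, because $S\to S_R$. Lindeberg's condition for the first family reads
\[
\int e_j(x)^2\,\mathbf 1\{e_j(x)^2>\delta\,r\,p_a(a+x)/w\}\,dx\to0\quad\text{for every }\delta>0.
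\]
It holds by dominated convergence, since $rp_a(a+x)\to\infty$ for each $x$. The second family is handled in the same way. Thus, under $\QQ$, the vector $\mathbf T$ converges to a standard normal vector. Under $\PP$, it converges to $d$ independent pairs of standard normal variables with correlations $\tau_1,\dots,\tau_d$.

Let $\Lambda_d$ be the likelihood ratio of these two limit laws, and let $\E_0$ denote expectation under the standard normal one. Then
\[
\E_0\Lambda_d^2=\prod_{j\le d}(1-\tau_j^2)^{-1},\qquad\E_0\Lambda_d\log\Lambda_d=-\frac12\sum_{j\le d}\log(1-\tau_j^2).
\]
Let $\Lambda$ be the likelihood ratio of the broken sample. For a bounded continuous $g\ge0$, inequality (\ref{bh}) and Lemma~\ref{spectrum} give
\begin{align*}
\limsup\E_\QQ(\Lambda-g(\mathbf T))^2&=\limsup\big(\E_\QQ\Lambda^2-2\E_\PP g(\mathbf T)+\E_\QQ g(\mathbf T)^2\big)\\
&\le\big(e^{2G_R}-\E_0\Lambda_d^2\big)+\E_0(\Lambda_d-g)^2.
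\end{align*}
Both terms can be made arbitrarily small, by choosing $d$ and then $g$. The functional $F\mapsto\E F\log F$ is uniformly continuous in $L^2$ on $L^2$-bounded sets of nonnegative variables, with a modulus that does not depend on the probability space. Also $\E_\QQ[g(\mathbf T)\log g(\mathbf T)]\to\E_0[g\log g]$. Hence $\E_\QQ\Lambda\log\Lambda\to G_R$, which is (\ref{claim}).

For blocks with $a\in[\delta M,(1-\delta)M]$ we have $w\ge c\delta$, so $r/M\to\infty$ in probability. Their terms in (\ref{chain}) are therefore at most $G_R+o(1)$, uniformly. The other blocks contribute at most $C\delta M+O(R)$. Thus $\limsup\E\cI/M\le G_R/R+C\delta$. Let $\delta\to0$ and then $R\to\infty$.
\end{proof}

Next we construct a test that attains this bound. It compares the local fluctuations in the density of the two sets.

\begin{lem}
\label{lower}
If $M\to\infty$ and $s/M\to\infty$, then $\cI/M\to\gamma$ in $L^1$.
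\end{lem}

\begin{proof}
Fix a small $\delta>0$. The operator with kernel $\varphi(x-y)$ on $L^2[0,R]$ has eigenvalues $\tilde\tau_j\in(0,1)$ and bounded orthonormal eigenfunctions $\tilde e_j$, which we extend by zero. For each $k$, the integral formula for the trace shows that $R^{-1}\sum_j\tilde\tau_j^{2k}\to(4\pi k)^{-1/2}$ as $R\to\infty$. By Fatou's lemma, we can fix $R$ and $d$ with
\[
-\frac12\sum_{j\le d}\log(1-\tilde\tau_j^2)>(\gamma-\delta)R.
\]
The left side is the relative entropy of $P_\infty$ with respect to $Q_\infty$. Here $Q_\infty$ is the standard normal law on $\RR^{2d}$, and $P_\infty$ is the law of $d$ independent standard normal pairs with correlations $\tilde\tau_j$. By the Donsker--Varadhan formula, there is a bounded continuous $g$ with
\[
\int e^g\,dQ_\infty=1,\qquad\int g\,dP_\infty>(\gamma-\delta)R.
\]

Place $B=\lfloor(1-2\delta)M/R\rfloor$ consecutive blocks of length $R$ in $[\delta M,(1-\delta)M]$. For block $b$, with left endpoint $a$, let $\mathbf T_b\in\RR^{2d}$ consist of the sums
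\[
\sum_i\frac{\tilde e_j(U_i-a)}{\sqrt{s\,p_U(U_i)}},\qquad\sum_i\frac{\tilde e_j(V_i-a)}{\sqrt{s\,p_V(V_i)}},\qquad j\le d,
\]
each minus its mean. The summands are $O(\sqrt{M/s})=o(1)$. By (\ref{local}) and the central limit theorem, the law of $\mathbf T_b$ under $\PP$ converges to $P_\infty$, uniformly in $b$. By (\ref{bounds}), the covariances between $\mathbf T_b$ and $\mathbf T_{b'}$ vanish when $|b-b'|\to\infty$, so these vectors are then asymptotically independent. By Chebyshev's inequality, the event
\[
\mathcal E=\Big\{\sum_bg(\mathbf T_b)\ge(\gamma-\delta)RB\Big\}
\]
has $\PP(\mathcal E)\to1$.

Under $\QQ$, the two samples are independent. Replace their sizes by independent Poisson variables of mean $s$, keeping the same centering and scaling in $\mathbf T_b$. For either sample, let $w_0\ge c\delta$ be the probability that a point misses all the blocks. The original law of the points inside the blocks has density at most
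\[
\frac{\max_k\PP(\mathrm{Poisson}(sw_0)=k)}{\PP(\mathrm{Poisson}(s)=s)}\le\frac C{\sqrt\delta}
\]
with respect to the Poisson law. In the Poisson model the $\mathbf T_b$ are independent, and their laws converge to $Q_\infty$, uniformly in $b$. Hence
\[
\E_\QQ\exp\sum_bg(\mathbf T_b)\le(C/\delta)(1+o(1))^B=e^{o(M)}.
\]
By Markov's inequality, $\QQ(\mathcal E)\le e^{-(\gamma-2\delta)M}$ for large $M$. It follows that
\[
\PP(\cI\le(\gamma-3\delta)M)\le\PP(\mathcal E^c)+e^{(\gamma-3\delta)M}\QQ(\mathcal E)\to0.
\]
Since $\delta$ is arbitrary and $\E(-\cI)_+\le\E e^{-\cI}\le1$, we get $\E(\gamma M-\cI)_+=o(M)$. By Lemma~\ref{upper},
\[
\E|\cI-\gamma M|=\E(\cI-\gamma M)+2\E(\gamma M-\cI)_+\le o(M).\qedhere
\]
\end{proof}

We can now state the main result. Call $t^*$ a \emph{sharp threshold} if, for every fixed $\delta\in(0,1)$, Group 1 is hidden when $t\le(1-\delta)t^*$, and is identifiable when $t\ge(1+\delta)t^*$ and $m\ge C_0\log n$.

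\begin{thm}
\label{main}
In the model of Section~\ref{frame}, as $N\to\infty$:
\begin{enumerate}
\item If $s/\log N\to\infty$, a sharp threshold is
\begin{equation}
\label{tlarge}
t^*=\frac{16\pi}{\zeta(3/2)^2}\,\frac{(1-\rho)\sigma^2}{L^2}\,\log^2N.
\end{equation}
\item If $s\to\infty$ and $s/\log N\to0$, a sharp threshold is
\begin{equation}
\label{tsmall}
t^*=\frac{2\pi}e\,\frac{(1-\rho)\sigma^2}{e^{2h(f)}}\,s^2N^{2/s}.
\end{equation}
\item For any $s=s(N)\ge2$, let $t_0=\min\{s,\log N\}^2N^{2/s}$. Group 1 is hidden if $t/t_0\to0$. It is identifiable if $t/t_0\to\infty$ and $m\ge C_0\log n$.
\end{enumerate}
\end{thm}

Since $m\ge t$ and $t_0\ge\log^2N$, the condition on $m$ holds automatically above these thresholds when $s$ is at most polynomial in $N$.

\begin{proof}
By Lemma~\ref{reduce}, it suffices to find the limit of $P^*$. Suppose that $\omega\to\infty$ and $\E|\cI-I_0|=o(\omega)$ for some deterministic $I_0$. Lemma~\ref{match} gives two rules.
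\begin{itemize}
\item If $I_0\le\log N-\omega$, then $P^*\to0$. Here we reveal all the shifts and apply the second bound to $(\cU,\cV)$.
\item If $I_0\ge\log N+\omega$ and $\E|\cI-\tI|=o(\omega)$, then $P^*\to1$. Here we apply the first bound to $(\tU,\tV)$ with $x=\omega/2$.
\end{itemize}
We may lengthen the traces when proving $P^*\to0$ and shorten them when proving $P^*\to1$. Changing $l$ or $m$ by one changes $t$ by at most one. So in parts 1 and 2 we may assume $t=(1\pm\delta+o(1))t^*$, and in part 3 we may assume $M\to\infty$.

\emph{Part 1.} Here $\gamma M=(\sqrt{1\pm\delta}+o(1))\log N$ and $s/M\to\infty$. By Lemma~\ref{lower}, we can take $I_0=\gamma M$ and $\omega=(\delta/4)\log N$. For the attack, we first truncate both traces to length at most $\lceil t^2\rceil$. This changes $t$ by a factor $1+o(1)$ and ensures $\alpha,\beta\ge cM^{-2}$. Lemma~\ref{shift} then gives $\E|\cI-\tI|=O(\log M)=o(\omega)$.

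\emph{Part 2.} Here $M/s\ge c\sqrt{1-\delta}\,N^{1/s}\to\infty$. Since $h(q)=h(f)-\log L$, we have $\Gamma=\log N+\frac s2\log(t/t^*)$. By Lemma~\ref{sparse}, we can take $I_0=\Gamma$ and $\omega=\delta s/4$. The shifts cost $O(\log s)=o(\omega)$.

\emph{Part 3.} Passing to subsequences and using parts 1 and 2, we may assume that $s$ is constant or that $s/\log N$ has a finite positive limit. If $s$ is constant, both $\cI$ and $\tI$ are within $O(1)$ of $s\log M$ in $L^1$. The rules then apply with $\omega=|s\log M-\log N|$. In the other case, $t_0$ has order $s^2$. If $t/t_0\to0$, Lemma~\ref{lower} gives $\E|\cI|=O(M)=o(\log N)$, and the first rule applies. If $t/t_0\to\infty$, then $\Gamma/\log N\to\infty$, and by Lemmas~\ref{shift} and~\ref{sparse} the second rule applies with $I_0=\Gamma$ and $\omega=\Gamma/2$.
\end{proof}

The two sharp thresholds are the extremes of one criterion, which also covers $s$ of order $\log N$.

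\begin{thm}
\label{general}
The function $\psi$ in (\ref{psi}) satisfies $\psi(\lambda)\to\zeta(3/2)/(4\sqrt\pi)$ as $\lambda\to\infty$. In the model of Section~\ref{frame}, let $N\to\infty$ and $s\to\infty$, and put
\[
\Psi=\frac1\varepsilon\int_0^L\psi\big(s\varepsilon f(x)\big)\,dx.
\]
For every fixed $\delta>0$, Group 1 is hidden if $\Psi\le(1-\delta)\log N$. It is identifiable if $\Psi\ge(1+\delta)\log N$ and $m\ge C_0\log n$.
\end{thm}

\begin{proof}
Note that $\Psi=M\overline\psi(s/M)$. Lemmas~\ref{sparse} and~\ref{lower} hold along arbitrary sequences, so a diagonal argument shows that $\overline\psi$ is continuous and tends to $\gamma$ at infinity. Taking $q\equiv1$ gives the claim about $\psi$. Since $\overline\psi(0+)=0$, the function $\overline\psi$ is bounded. Adding noise at fixed $s$ cannot increase $\E\cI$, so $\overline\psi(\lambda)/\lambda$ is nonincreasing. Hence $\overline\psi>0$.

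Pass to a subsequence. If $M$ is bounded, then so is $\Psi$, and Group 1 is hidden by Theorem~\ref{main}. Otherwise we may assume that $M\to\infty$ and that $s/M$ has a limit in $[0,\infty]$. In each case, Lemmas~\ref{sparse} and~\ref{lower} give $\E|\cI-\Psi|=o(\Psi)$. If the limit is finite, the shifts cost $O(\log s)=o(\Psi)$. If it is infinite, truncating the traces as before changes $\Psi$ by a factor $1+o(1)$, and the shifts cost $O(\log M)=o(\Psi)$. Now apply the two rules with $I_0=\Psi$ and $\omega=|\Psi-\log N|$.
\end{proof}

Finally, we return to individual users. In a large clique, locating the group does not expose a member. It does expose a user whose position in the graph is unique. To obtain such a user, add two users to each group, with means drawn from $f$. The first is a \emph{gateway}, who is generated like the other members of the clique. The second is her outside contact, whose noise is $\sigma\big(\rho_1Z_u(k)+\sqrt{1-\rho_1^2}\,Z'(k)\big)$. Here $u$ is the gateway, $\rho_1\in(0,1)$ is fixed, and $Z'$ is fresh standard normal noise. The contact is adjacent to the gateway only.

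\begin{cor}
\label{users}
The following hold as $N\to\infty$.
\begin{enumerate}
\item In the model of Section~\ref{frame} with $s/\log N\to0$, parts 2 and 3 of Theorem~\ref{main} hold for user 1, with ``has no privacy'' in place of ``is identifiable''.
\item In the same model, user 1 is hidden whenever $t/s^2\to0$.
\item In the model with gateways and $s/\log N\to\infty$, let $t^*$ be given by (\ref{tlarge}) and fix $\delta\in(0,1)$. The gateway of Group 1 is hidden if $t\le(1-\delta)t^*$. She has no privacy if $t\ge(1+\delta)t^*$ and $m\ge C_1\log n$, where $C_1$ depends on $\rho$ and $\rho_1$.
\end{enumerate}
\end{cor}

\begin{proof}
1) Only the attack needs proof. Above the thresholds, $s/M\to0$. The shifts do not affect ranks, and two given members appear in different orders in $\cU$ and $\cV$ with probability at most $C/M$. Once the group has been located, matching by rank therefore finds user 1 with probability at least $1-Cs/M$.

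2) We may assume $M\to\infty$. Reveal the traces of all the other groups and all the shifts, and discard the residuals as in Lemma~\ref{reduce}. What remains is to match the $s$ pairs $(U_i,V_i)$. By Lemma~\ref{sparse}, applied to a single pair, their information density is $\log M+O(1)$ in $L^1$. Lemma~\ref{match}, with $s$ in place of $N$, bounds the success probability by $C/(\log(s/M)-C)\to0$.

3) For the attack, recover the graph by thresholding covariances, and locate the group by applying Theorem~\ref{main} to the $s$ ordinary members of each group. The gateway is the neighbor of the group's only vertex of degree one.

For the lower bound, assume $t=(1-\delta+o(1))t^*$, and reveal the anonymized graph and all the shifts. The reduction of Lemma~\ref{reduce} still applies, with the averages of the two added users appended to each record. After the shift is removed from the gateway, these averages are independent of $(\cU,\cV)$, so their information density adds to $\cI$. Since $\max\{\alpha,\beta\}\ge\frac12$, data processing and the capacity of a Gaussian channel bound their mutual information by $2\log M+O(1)$. The added term is thus $O(\log M)=o(\log N)$ in $L^1$, and the proof of Theorem~\ref{main} is unchanged.
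\end{proof}

\section{Conclusion}
\label{conclusion}

We have determined how far the group identification step of~\cite{source} can be improved for equicorrelated groups of equal size, when the means have a known density that is continuous and positive on a bounded interval. For fixed $s$, the factor $n^\alpha$ in their bound can be replaced by any function tending to infinity, and the exponent $2/s$ is optimal. For growing $s$, an additional factor $\min\{s,\log N\}^2$ is unavoidable. Once $s\gg\log N$, the threshold stays at about $7.37\,(1-\rho)\sigma^2L^{-2}\log^2N$, however large the groups become, as long as the observed traces are long enough to reveal the graph. Between this length and order $s^2$, the group is exposed while its ordinary members remain hidden. Our attack uses the likelihood ratio, and we have not bounded its running time. Densities with unbounded support are not covered.

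\end{document}
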